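# A Critical Teacher Error Rate for Weighted Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted distillation (Iliopoulos et al., 2022) multiplies the student's loss by weights that make it an unbiased estimate of the clean loss. The weights depend on the student. The existing guarantees differentiate through them, whereas the training algorithm treats them as constants and so follows biased gradients. We ask how accurate the teacher must be for this algorithm to remove the bias anyway.

For two classes and a linear student, the answer is a single number, $p_c\approx0.174$, for all symmetric isotropic log-concave features. If the teacher errs at every point with probability at most $p<p_c$, the clean risk tends to zero from every initialization, at the same rate as with clean labels. Above $p_c$, training stalls. We compute the corresponding threshold for general confidence-based weights, and show how to move it arbitrarily close to $1/2$.

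With more classes, the same $p_c$ governs local convergence if the teacher errs toward the runner-up class. Other teachers have threshold zero. The worst-case risk attained at error rate $p$ is then $\Theta(p)$, compared with $\Omega(\sqrt p)$ without weights.

## 1 Introduction

In distillation with unlabeled examples, a student learns from labels produced by an imperfect teacher. Iliopoulos, Kontonis, Baykal, Menghani, Trinh and Vee [1] model the teacher as replacing the true label of $x$ by a wrong one with probability $p(x)$. They weight each example by the ratio of the student's clean loss to its expected noisy loss. The weighted risk then equals the clean risk, and they deduce that SGD on it learns a nearly optimal linear student.

That deduction uses the gradient of the product of weight and loss. Their Algorithm 1 does something else: it computes the weights from the current student and then trains with the weights held fixed. Even if the weights are exact and are refreshed at every step, which [1] describes as the ideal, the expected step is not the clean gradient. This leads to our question.

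> *How accurate must the teacher be for frozen debiasing weights to remove its bias?*

There is reason to expect that no positive error rate can be tolerated. A frozen weight does not change the prediction that an example favors, which remains the teacher's noisy label distribution. However, the examples share parameters. Those near the decision boundary push the student toward more confidence, and the others push it toward less. The weights suppress the second group, and we determine exactly when they suppress it enough.

Our contributions are as follows.

- For two classes, we prove a sharp threshold $p_c\approx0.174$, independent of the dimension and of the symmetric log-concave feature distribution. It also holds for a version of the weights that uses no clean labels.
- We give a formula for the threshold of other confidence-based weights. It yields a simple rule for every error rate below $1/2$.
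- For three or more classes, we show that the outcome depends on which wrong label the teacher chooses, and we determine the worst-case risk up to constants.

### 1.1 Related work

**Correcting the teacher's noise.** Besides [1], the closest work is its successor SLaM [2], which modifies the student's prediction inside the loss and has guarantees for random classification noise. Unbiased losses [3] and importance weights [4] are earlier corrections. None of these works analyzes the dynamics of frozen, student-dependent weights.

**Uncertainty-based weighting.** Querying a label with a confidence-dependent probability gives the same expected step as a frozen weight. Mussmann and Liang [5] relate such steps to a smoothed zero-one loss. Raj and Bach [6] prove convergence for a particular rule under margin assumptions. Liu and Li [7] show that binary steps of this kind descend an "equivalent loss", an observation we use once. Their convergence bound requires that loss to be convex, which it is not here. We are not aware of an earlier exact noise threshold for these dynamics.

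**Halfspaces with bounded noise.** The binary teacher of [1] is a Massart noise oracle. For log-concave features, purpose-built algorithms handle every noise bound below $1/2$. They include projected SGD on a non-convex loss tuned to the target error, with $\tilde O(d/\epsilon^4)$ samples [8], and more sample-efficient multi-phase methods [9]. We do not improve the sample complexity of that problem. Those algorithms control the scale of the classifier explicitly. Weighted distillation leaves the scale to the dynamics, and this is what produces the threshold. Our convergence proofs follow the classical Perceptron argument, which compares the norm of the iterate with its correlation with the target.

### 1.2 Organization of the paper

Section 2 gives the setting, Section 3 the results, and Section 4 their limitations. Appendices A and B contain the proofs.

## 2 Weighted distillation with frozen weights

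### 2.1 Multiclass classification

The features $x$ follow an isotropic log-concave distribution $\mathbb X$ on $\mathbb R^d$, $d\ge2$, that is symmetric under $x\mapsto-x$. The ground truth is $f_{\rm true}(x)=\arg\max_j(\Theta^*x)_j$, where $\Theta^*\in\mathbb R^{L\times d}$ has affinely independent rows. The student has logits $\Theta x$ and uses the cross-entropy loss $\ell$. Its clean risk is
$$R(\Theta)=\mathbb E[\ell(f_{\rm true}(x),\Theta x)].$$
The infimum of $R$ is zero, and the misclassification error satisfies $\mathrm{err}(\Theta)\le R(\Theta)/\ln2$.

We use the Frobenius inner product and norm. Without loss of generality, the rows of every parameter matrix sum to zero and $\|\Theta^*\|=1$.

### 2.2 Debiasing weights

The teacher's label $y$ equals $y_{\rm adv}(x)\ne f_{\rm true}(x)$ with probability $p(x)\le1/2$, and equals $f_{\rm true}(x)$ otherwise. The clean loss and the expected noisy loss at $x$ are
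$$a=\ell(f_{\rm true}(x),\Theta x),\qquad b=(1-p(x))\,a+p(x)\,\ell(y_{\rm adv}(x),\Theta x).$$
The *exact* weight of [1] is
$$w=\frac1{1+p(x)(\mathrm{distortion}(x)-1)}=\frac ab,\qquad\text{where}\quad \mathrm{distortion}(x)=\frac{\ell(y_{\rm adv}(x),\Theta x)}{a}.$$
Their algorithm projects weights onto $[0,1]$, which gives the *clipped* weight $\min\{1,a/b\}$. Both satisfy $w\le\min\{2,a/b\}$ and $wb\ge a/2$.

### 2.3 The training dynamics

We study SGD on fresh examples, with weights that are recomputed at each step but not differentiated:
$$\Theta_{t+1}=\Theta_t+\eta\hat F_t,\qquad \hat F=-w\,\nabla_\Theta\ell(y,\Theta x).$$
Let $F(\Theta)=\mathbb E\hat F$. A *trajectory* is a solution of the small-step limit $\dot\Theta=F(\Theta)$.

Since $\|\nabla_z\ell(y,z)\|_1\le2\ell(y,z)$, the functions $\ln a$ and $\ln b$ are Lipschitz in the logits, uniformly in $x$. Hence $w$ and $F$ are Lipschitz, so trajectories are unique and exist for all time.

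**Remark 2.1.** With the weights fixed, the weighted risk is convex. The zeros of $F$ are therefore exactly the population fixed points of the loop in [1] that alternates between reweighting and full retraining.

## 3 Theoretical results

### 3.1 Two classes

For $L=2$ we use labels $\pm1$ and a single vector $\theta$, which only rescales time. Let $f_{\rm true}(x)=\mathrm{sign}(\theta^*\cdot x)$ with $\|\theta^*\|=1$. Write
$$m=f_{\rm true}(x)\,\theta\cdot x,\qquad\ell(m)=\ln(1+e^{-m}),\qquad\sigma(m)=1/(1+e^{-m}).$$
Since $\ell(-m)=\ell(m)+m$, the exact weight is $W_{p(x)}(m)$, where
$$W_p(m)=\frac{\ell(m)}{\ell(m)+pm}.$$
This weight involves the true label. We therefore also consider the *confidence-based* weight $W_{p(x)}(|\theta\cdot x|)$, which is computed as if the student were right. It needs only $p(x)$ and the student's confidence.

For $m\ge0$ and $p\in[0,1/2]$, define
$$G_p(m)=W_p(m)\,(\sigma(-m)-p),\qquad I(p)=\int_0^\infty m\,G_p(m)\,dm.$$
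We have $|mG_p(m)|\le(1+m)e^{-m}$ and
$$\partial_pG_p(m)=-\frac{\ell(m)\,(\ell(m)+m\sigma(-m))}{(\ell(m)+pm)^2}<0.\tag{1}$$
Thus $I$ is continuous and strictly decreasing, and $I(0)>0>I(1/2)$.

**Definition 3.1 (Critical Error Rate).** Let $p_c$ be the unique zero of $I$.

Numerical quadrature gives $p_c\approx0.174$. No proof uses this value.

**Theorem 3.2 (Sharp Threshold).** *Let $L=2$, and use the exact, clipped or confidence-based weights. The constants $c,C>0$ below depend only on $p\in(0,1/2]$.*

1. *Suppose $p(x)\le p<p_c$ for all $x$. Then every trajectory satisfies, for all large $t$,*
$$c\,t^{-1/3}\le R(\theta_t)\le C\,t^{-1/3}.$$
*Moreover, run SGD from $0$ with $\eta\le c/d$ for $T\ge C/\eta$ steps, and let $\tau$ be uniform in $\{0,\dots,T-1\}$. With probability at least $99\%$, $R(\theta_\tau)\le C(\eta T)^{-1/3}$.*
2. *Suppose $p(x)\ge p>p_c$ for all $x$. Then every trajectory satisfies $\limsup\|\theta_t\|\le C$ and $\liminf R(\theta_t)\ge c$.*
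3. *Suppose $p>p_c$. For every $\mathbb X$ and $\theta^*$, there is a teacher with $p(x)\le p$ for all $x$ under which every trajectory satisfies $\liminf\mathrm{err}(\theta_t)>0$.*

Part 1 includes ordinary training on clean labels, which is the case $p(x)\equiv0$. Below the threshold, the teacher's errors therefore cost only a constant factor, and $O(d/\epsilon^3)$ examples give clean risk $\epsilon$. Part 3 shows that the threshold is sharp for accuracy as well as for cross-entropy.

To see where $I$ comes from, take $\theta=r\theta^*$ with $r$ large. The density of $m$ is nearly constant on the range where the weights matter. The radial drift $F\cdot\theta=\mathbb E[mG_p(m)]$ is then approximately proportional to $I(p)/r$. The main work is to show that this one integral controls the dynamics at every scale and in every direction.

### 3.2 Other confidence-based weights

**Theorem 3.3 (Threshold of a Weighting Rule).** *Let $\phi:[0,\infty)\to(0,1]$ be continuously differentiable, with bounded derivative and $\phi(m)\le Ke^{-m/K}$ for some $K$. Theorem 3.2 holds for the weights $\phi(|\theta\cdot x|)$, with constants depending on $p$ and $\phi$, and with $p_c$ replaced by*
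$$p^*(\phi)=\frac{\int_0^\infty m\,\phi(m)\,\sigma(-m)\,dm}{\int_0^\infty m\,\phi(m)\,dm}.$$

For example, least-confidence weighting, $\phi(m)=\sigma(-m)$, has threshold $1-12\ln2/\pi^2\approx0.157$. Since $\sigma(-m)\ge\frac12-\frac m4$, the weights $e^{-k|\theta\cdot x|}$ have threshold at least $\frac12-\frac1{2k}$. They use neither clean labels nor $p(x)$.

### 3.3 More than two classes

Now let $L\ge3$, and use the exact or clipped weights. Constants may depend on $d$, $L$ and $\Theta^*$. A *runner-up teacher* is one for which $y_{\rm adv}(x)$ indexes the second largest entry of $\Theta^*x$.

**Theorem 3.4 (Runner-up Teachers).** *Consider a runner-up teacher.*

1. *Suppose $p(x)\le p<p_c$ for all $x$. For every $B_0$ and all sufficiently large $\alpha$, every trajectory that starts within distance $B_0$ of $\alpha\Theta^*$ has $R(\Theta_t)=O(t^{-1/3})$.*
2. *Suppose $p(x)\ge p>p_c$ for all $x$. Then no trajectory has $R(\Theta_t)\to0$.*

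For other teachers the threshold can be zero, but the weights still reduce the bias.

**Theorem 3.5 (Arbitrary Teachers).** *Let $p\in(0,1/2]$ and $\Theta_0=0$. The constants below do not depend on $p$.*

1. *For every teacher with $p(x)\le p$ for all $x$, there is a time $t\le C/p^3$ at which $R(\Theta_t)\le Cp$.*
2. *For every $L\ge3$, there are a Gaussian instance and a map $y_{\rm adv}$ such that, when $p(x)\equiv p$, we have $R(\Theta_t)\ge cp$ for all $t$. On the same instance, unweighted training has $R(\Theta_t)\ge c\sqrt p$ for all $t$.*

## 4 Conclusion

Frozen debiasing weights give biased gradients, yet in the binary setting they remove the teacher's bias completely up to an explicit error rate. With more classes, this depends on where the teacher's errors go.

Our analysis covers linear students and the stochastic teacher of [1]. It does not cover their nearest-neighbor estimates of the weights, or the boundary case $p=p_c$. The first part of Theorem 3.4 is local, and we leave open whether it holds from every initialization.

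## A Extended analysis: two classes

We use the following standard bounds throughout both appendices.

**Fact A.1 ([10, 11]).** *Every $k$-dimensional marginal of $\mathbb X$ has a log-concave density $\rho$. It satisfies $\rho(x)\ge c_k$ for $\|x\|\le1/9$, and $\rho(x)\le C_ke^{-c_k\|x\|}$ everywhere. The constants depend only on $k$.*

We prove Theorems 3.2 and 3.3 together. For the latter, read $G_p(m)=\phi(m)(\sigma(-m)-p)$ and $p_c=p^*(\phi)$. In both cases $\partial_pG_p<0$, and $I(p)=\int_0^\infty mG_p(m)\,dm$ has the sign of $p_c-p$.

Every weight under consideration is a function $w(x,m)\in[0,2]$ that satisfies, for $m\ge0$,
$$w(x,-m)\ge w(x,m),\qquad p(x)\,w(x,m)\le Ce^{-cm}.\tag{2}$$
For $W_p$, the second bound follows from $pW_p(m)\le\min\{1,e^{-m}/m\}$.

Let $g(x,m)=w(x,m)(\sigma(-m)-p(x))$. Averaging over the teacher's label gives
$$F(\theta)=\mathbb E[g(x,m)\,f_{\rm true}(x)\,x].$$
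For $m\ge0$, the first bound in (2) and $p(x)\le1/2$ give
$$g(x,m)=G_{p(x)}(m),\qquad g(x,-m)\ge|g(x,m)|.\tag{3}$$

Write $r=\|\theta\|$, $\alpha=\theta\cdot\theta^*$, $B=\|\theta-\alpha\theta^*\|$ and $s=|\theta^*\cdot x|$. Then
$$R(\theta)\ge\frac c{1+r},\qquad\text{and}\qquad R(\theta)\le\frac{C(1+B^2)}\alpha\quad\text{if }\alpha>0.\tag{4}$$
The first bound follows from $R\ge\ell(1)\Pr[|\theta\cdot x|\le1]$.

For the second, write $\ell(m)=\ell(|m|)+(-m)_+$. The first term has mean at most $C/r$. Let $\theta=\alpha\theta^*+Bv$ with $v\perp\theta^*$ a unit vector. The second term is at most $B|v\cdot x|\,\mathbf 1\{s\le B|v\cdot x|/\alpha\}$, which has mean at most $CB^2/\alpha$.

### A.1 A monotonicity lemma

The following lemma lets the integral $I(p)$ control all scales and directions.

**Lemma A.2.** *For every $\theta\ne0$ there is a function $h\ge0$ on $(0,\infty)$ such that $h(m)/m$ is nonincreasing and, for every bounded measurable $\Gamma$,*
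$$\mathbb E[\Gamma(m)\,s\,\mathbf 1_{m>0}]=2\int_0^\infty\Gamma(m)h(m)\,dm.$$

*Proof.* If $\theta$ is parallel to $\theta^*$, then $h(m)/m$ is a nonnegative multiple of the density of $\theta\cdot x$. That density is even and log-concave, hence nonincreasing on $(0,\infty)$.

Otherwise, let $\rho$ be the joint density of $(\theta\cdot x,\theta^*\cdot x)$. By symmetry, the identity holds with $h(m)=\int_0^\infty s\rho(m,s)\,ds$. The function $\rho$ is the integral of the indicators of its superlevel sets. It therefore suffices to treat the indicator of a convex body that is symmetric about the origin.

Let $[D(m),U(m)]$ be the section of this body at $m>0$. The function $U$ is concave, and $D(m)=-U(-m)$. Comparing derivatives with the slope of the chord from $-m$ to $m$ gives, for almost every $m$,
$$U'(m)\le\frac{U(m)+D(m)}{2m}\le U'(-m)=D'(m).$$
Since $h=(U_+^2-D_+^2)/2$ and $U_+\ge D_+$,
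$$h'=U_+U'-D_+D'\le\frac{(U+D)(U_+-D_+)}{2m}\le\frac{U_+^2-D_+^2}{2m}=\frac hm.$$
The function $h$ is locally Lipschitz in the interior of the body's projection, and it vanishes beyond the projection. Hence $h(m)/m$ is nonincreasing. ∎

### A.2 Drift estimates below the threshold

**Lemma A.3.** *Suppose $p(x)\le p<p_c$, and let $N=\mathbb E[w\,|m|\,\mathbf 1_{m<0}]$. For every $\theta$,*
$$\text{(a)}\ \ F\cdot\theta^*\ge\frac{c(1+B)}{(1+r)^2},\qquad\text{(b)}\ \ F\cdot\theta\le\frac C{1+r}-cN,\qquad\text{(c)}\ \ \mathbb E\|\hat F\|^2\le Cd\Big(N+\frac1{1+r}\Big).$$

*Proof.* By continuity we may assume $\theta\ne0$.

(a) The function $G_p$ is positive before $m_0=\ln\frac{1-p}p$ and negative after it. Choose $0<m_1<\min\{1,m_0\}$ and $\kappa>0$ such that $G_p\ge\kappa$ on $[0,m_1]$ and $\kappa m_1^2/2\le I(p)$. Then $\Gamma=G_p-\kappa\mathbf 1_{[0,m_1]}$ is nonnegative before $m_0$ and nonpositive after it. Lemma A.2 gives
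$$\int_0^\infty\Gamma h\,dm\ \ge\ \frac{h(m_0)}{m_0}\int_0^\infty m\Gamma\,dm\ \ge\ 0.$$
By (3), we have $g\ge G_p$ on $m>0$, $g\ge0$ on $m<0$, and $g\ge\kappa$ on $[-m_1,0]$. Therefore
$$F\cdot\theta^*=\mathbb E[g\,s]\ge\kappa\,\mathbb E[s\,\mathbf 1_{|m|\le m_1}].$$

Let $\varphi$ be the angle between $\theta$ and $\theta^*$, so that $B=r\sin\varphi$. Choose coordinates with $\theta\cdot x=rx_1$ and $s=|x_1\cos\varphi+x_2\sin\varphi|$. On the rectangle $|x_1|\le m_1/(20(1+r))$, $|x_2|\le1/20$, we have $|m|\le m_1$, and the marginal density is at least $c$. By Jensen's inequality in each coordinate, the average of $s$ over this rectangle is at least
$$c\Big(\frac{|\cos\varphi|}{1+r}+\sin\varphi\Big)\ge\frac{c(1+B)}{1+r}.$$
Multiplying by the area of the rectangle proves (a).

(b) We have $F\cdot\theta=\mathbb E[mg]$. The region $m>0$ contributes at most $2\mathbb E[|m|e^{-|m|}]\le C/(1+r)$. The region $m<0$ contributes at most $-(\frac12-p)N$.

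(c) Given $x$, the mean of $\|\hat F\|^2$ is
$$w^2\big[(1-p(x))\sigma(-m)^2+p(x)\sigma(m)^2\big]\|x\|^2.$$
By (2), this is at most $Ce^{-c|m|}\|x\|^2$ when $m\ge0$. It is at most $2w\|x\|^2$ when $m<0$.

Take an orthonormal basis whose first vector is $\theta/r$. Each coordinate satisfies
$$wx_i^2\le w|m|+2x_i^2\,\mathbf 1\{|m|<x_i^2\}.$$
By Fact A.1 for $(x_1,x_i)$, both $\mathbb E[e^{-c|m|}x_i^2]$ and $\mathbb E[x_i^2\mathbf 1\{|m|<x_i^2\}]$ are at most $C/(1+r)$. Summing over $i$ proves (c). ∎

### A.3 The proof of Theorems 3.2 and 3.3

**Part 1, trajectories.** By (b), $\frac d{dt}(1+r^2)^{3/2}\le C$, so $r\le Ct^{1/3}$ for large $t$. By (a), $\dot\alpha\ge ct^{-2/3}$, so $\alpha\ge ct^{1/3}$ for large $t$. Consequently,
$$\tfrac12\tfrac d{dt}B^2=F\cdot\theta-\alpha\,F\cdot\theta^*\le(C-cB)\,t^{-1/3}.$$
Since $\int^\infty t^{-1/3}dt=\infty$, eventually $B\le2C/c$. Now (4) gives both bounds on $R$.

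**Part 1, SGD.** Set $\Lambda=(\eta T)^{1/3}\ge1$ and
$$Q=\eta\sum_{t<T}\mathbb E\frac{1+B_t}{(1+r_t)^2},\qquad S=\eta\sum_{t<T}\mathbb E\frac1{1+r_t}.$$
If $\eta d$ is small enough, then (b) and (c) give
$$\mathbb E[r_{t+1}^2-r_t^2\mid\theta_t]\le\eta\Big(\frac C{1+r_t}-cN_t\Big).$$
Summing shows that $\max_{t\le T}\mathbb Er_t^2\le CS$ and $\eta\sum_{t<T}\mathbb EN_t\le CS$.

By (a), $cQ\le\mathbb E\alpha_T\le C\sqrt S$. By Cauchy–Schwarz, $S^2\le\Lambda^3Q$. Together these give $S\le C\Lambda^2$ and $Q\le C\Lambda$. Hence
$$\mathbb E(1+r_\tau)^2\le C\Lambda^2,\qquad\mathbb E\frac{1+B_\tau}{(1+r_\tau)^2}\le\frac C{\Lambda^2}.$$
By Markov's inequality, with probability at least $0.995$ we have $B_\tau\le C$ and $1+r_\tau\ge c\Lambda$. For large $\Lambda$ this implies $|\alpha_\tau|\ge c_1\Lambda$, where $c_1$ does not depend on $\eta$.

It remains to determine the sign of $\alpha_\tau$. By (a), $\alpha_t\ge Z_t$, where
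$$Z_t=\eta\sum_{i<t}(\hat F_i-F(\theta_i))\cdot\theta^*$$
is a martingale. By (c) and the bounds above, $\mathbb EZ_\tau^2\le C\eta d\Lambda^2$. If $\eta d$ is small enough, then $Z_\tau>-c_1\Lambda$ with probability at least $0.995$. On both events $\alpha_\tau\ge c_1\Lambda$, and (4) gives $R(\theta_\tau)\le C/\Lambda$.

**Part 2.** By (3) and $p(x)\ge p$, for every real $m$,
$$m\,g(x,m)\le|m|\,G_p(|m|).\tag{5}$$
Let $\rho$ be the density of $\theta\cdot x/r$. Then
$$F\cdot\theta\le\frac{2\rho(0)}r\int_0^\infty mG_p(m)\,\frac{\rho(m/r)}{\rho(0)}\,dm.$$
The ratio $\rho(u)/\rho(0)$ is at most $1$. By log-concavity and Fact A.1, it is at least $e^{-Cu}$ for $0\le u\le1/9$. The integral therefore tends to $I(p)<0$ as $r\to\infty$, uniformly over distributions and directions. Thus $F\cdot\theta\le-c/r$ whenever $r\ge C$. This gives $\limsup r\le C$, and (4) gives the bound on $R$.

**Part 3.** Fix a unit vector $v\perp\theta^*$. For $p_1,p_2\in(p_c,p)$, let $p(x)=p_1$ when $f_{\rm true}(x)\,v\cdot x>0$, and let $p(x)=p_2$ otherwise. Consider
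$$\Psi(r,p_1,p_2)=\big(F(r\theta^*)\cdot\theta^*,\ F(r\theta^*)\cdot v\big),\qquad r>0.$$
This map is continuously differentiable. Since $\partial_pG_p<0$, its derivatives in $p_1$ and $p_2$ have signs $(-,-)$ and $(-,+)$, so they are linearly independent. The zero set of $\Psi$ is therefore empty or a one-dimensional $C^1$ manifold, and its projection to the $(p_1,p_2)$-plane has measure zero.

Choose $(p_1,p_2)$ outside this projection. Since also $F(0)\cdot\theta^*>0$, the field $F$ has no zero on the closed ray through $\theta^*$.

Every trajectory is bounded by Part 2. As in [7], $F$ is a gradient field, with potential $\mathbb E\int_0^mg(x,u)\,du$. Every limit point of a trajectory is therefore a zero of $F$. It follows that the angle between $\theta_t$ and $\theta^*$ is eventually bounded away from zero. By Fact A.1, so is the error. ∎

## B Extended analysis: more than two classes

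Write $y^*=f_{\rm true}(x)$, $y'=y_{\rm adv}(x)$ and $z=\Theta x$. Let $\pi=\mathrm{softmax}(z)$, and let $H$ be its entropy. Define the student's margin and the true gaps by
$$M=z_{y^*}-\max_{j\ne y^*}z_j,\quad\Delta_j=(\Theta^*x)_{y^*}-(\Theta^*x)_j,\quad\Delta=\min_{j\ne y^*}\Delta_j,\quad\bar\Delta=\sum_j\pi_j\Delta_j.$$
If $q$ is the teacher's label distribution at $x$, then $F=\mathbb E[w(q-\pi)x^\top]$ and $(q-\pi)\cdot z=H-b$. Hence
$$F\cdot\Theta^*=\mathbb E[w(\bar\Delta-p(x)\Delta_{y'})],\qquad F\cdot\Theta=\mathbb E[w(H-b)]\le\mathbb E[wH]-R/2.\tag{6}$$
We also use the following elementary relations, where $i$ indexes the largest logit:
$$b=a+p(x)(z_{y^*}-z_{y'}),\qquad\ell(M)\le a\le\ln(1+Le^{-M}),\qquad H\le2\sum_{j\ne i}e^{-(z_i-z_j)/2}.\tag{7}$$

### B.1 The geometry of pairs of classes

Decompose $\Theta=\alpha\Theta^*+\Xi$ with $\Xi\perp\Theta^*$, and set $B=\|\Xi\|$. Let $v_{ij}$ and $v^*_{ij}$ be row $i$ minus row $j$ of $\Theta$ and $\Theta^*$, respectively. Write $v_{ij}=\alpha_{ij}v^*_{ij}+u_{ij}$ with $u_{ij}\perp v_{ij}^*$. The vectors $u_{ij}$ are linear functions of $\Xi$.

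Suppose that all $u_{ij}$ vanish. Then $v_{ij}+v_{jk}=v_{ik}$ and affine independence force all $\alpha_{ij}$ to be equal, so $\Xi=0$. By equivalence of norms,
$$cB\le\max_{i\ne j}\|u_{ij}\|\le CB,\qquad|\alpha_{ij}-\alpha|\le CB.\tag{8}$$

Let $\Phi_{ij}$ be the set of $x$ at which entries $i$ and $j$ of $\Theta^*x$ are equal and exceed all the others. By affine independence, it is a nonempty, relatively open cone in $(v_{ij}^*)^\perp$. Finally, define
$$\delta=\max_{i\ne j}\min\Big\{1,\frac{1+\|u_{ij}\|}{(\alpha_{ij})_+}\Big\}.$$

**Lemma B.1.** *For every $\Theta$:*

1. *$\Pr[M\le1,\ \|x\|\le1]\ge c\delta$. In particular, $R\ge c\delta$.*
2. *$\Delta_j\le C\delta\,\big((z_{y^*}-z_j)_++\|x\|\big)$ for every $x$ and $j$.*
3. *$\mathbb E[(1+\|x\|)\mathbf 1_{M\le k}]\le Ck\delta$ for every $k\ge1$.*

*Proof.* (1) Take a pair $i,j$ that attains $\delta$. Fix a small cylinder $\{x'+\xi v^*_{ij}:x'\in D,\ |\xi|\le\xi_0\}$, where $D$ is a ball in $\Phi_{ij}$. Choose it inside $\{\|x\|\le1/9\}$ and so that $i,j$ are the top two true classes on it.

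On a fixed fraction of $D$ we have $|u_{ij}\cdot x'|\ge c\|u_{ij}\|$. When $\xi$ and $u_{ij}\cdot x'$ have opposite signs,
$$M\le\alpha_{ij}\|v_{ij}^*\|^2|\xi|-|u_{ij}\cdot x'|.$$
For these $x'$, therefore, $M\le1$ on an interval of $\xi$ of length at least $c\delta$. The density is at least $c$ on the cylinder.

(2) If $\delta=1$, use $\Delta_j\le C\|x\|$. Otherwise, use $\Delta_j=(z_{y^*}-z_j-u_{y^*j}\cdot x)/\alpha_{y^*j}$.

(3) By (2), $M\le k$ implies $|v^*_{ij}\cdot x|\le Ck\delta(1+\|x\|)$ for some pair. Within the shell $n\le\|x\|<n+1$, this set has volume at most $Ck\delta(n+2)^d$. Sum over the shells using Fact A.1. ∎

### B.2 The proof of Theorem 3.4

At large scales, a runner-up teacher produces a binary problem near each $\Phi_{ij}$.

**Lemma B.2.** *Consider a runner-up teacher. Let $\Theta_n=\alpha_n\Theta^*+\Xi_n$, where $\alpha_n\to\infty$, $\Xi_n\perp\Theta^*$ and $\Xi_n\to\Xi$. There are constants $c,\nu>0$, independent of the sequence, such that:*

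1. *If $p(x)\le p<p_c$, then $\liminf\alpha_n^2\,F(\Theta_n)\cdot\Theta^*\ge c(1+\|\Xi\|^2)$.*
2. *If $p(x)\ge p\ge0$, then $\limsup\alpha_n\,F(\Theta_n)\cdot\Theta_n\le2\nu I(p)$.*

*Proof.* Split the expectations in (6) according to the top two true classes $\{i,j\}$. On one such region, substitute
$$x=x'+\frac{\xi\,v^*_{ij}}{\alpha_n\|v^*_{ij}\|^2},\qquad x'\perp v^*_{ij}.$$
Then $\alpha_n\Delta=|\xi|$ and $dx=dx'\,d\xi/(\alpha_n\|v^*_{ij}\|)$.

*Pointwise limits.* The density $\rho$ of $\mathbb X$ is continuous off the boundary of its support. That boundary meets $(v^*_{ij})^\perp$ in a null set, because the origin is interior to the support. So, for almost every $(x',\xi)$, the density restricted to the region tends to $\rho(x')\mathbf 1\{x'\in\Phi_{ij}\}$.

For $x'\in\Phi_{ij}$, the softmax probabilities of the other classes tend to zero. Also,
$$z_{y^*}-z_{y'}\to m:=|\xi|+\mathrm{sign}(\xi)\beta,\qquad\beta:=u_{ij}(\Xi)\cdot x'.$$
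Let $g$ be the binary function of Appendix A. Uniformly in the value $p(x)\in[0,1/2]$,
$$w(1-\pi_{y^*}-p(x))=g(x,m)+o(1),\qquad w(H-b)=m\,g(x,m)+o(1).$$

*Domination.* We have $M\ge|\xi|-C'\|x\|$, where $C'$ depends on $\sup_n\|\Xi_n\|$. By (7), $p(x)w\le a/M$ when $M>0$. Hence each of $p(x)w$, $H$ and $a$ is at most $C_\epsilon e^{-\epsilon M}$, for every $\epsilon\in(0,1/2]$. For small $\epsilon$, their products with $\rho(x)$ are bounded by a constant multiple of $e^{-\epsilon|\xi|-c\|x'\|}$. This justifies both uses of Fatou's lemma below. It also shows that $R=O(1/\alpha)$ when $B$ is bounded.

*Part 1.* Since $\Delta_{y'}=\Delta$,
$$\alpha_nw(\bar\Delta-p(x)\Delta_{y'})\ge|\xi|\,w\,(1-\pi_{y^*}-p(x))\ge-|\xi|\,p(x)w.$$
Define $\gamma(m)=G_p(m)$ for $m\ge0$, and $\gamma(m)=\sigma(-m)-p$ for $m<0$. Then $g(x,m)\ge\gamma(m)$, by (1) and because the binary exact and clipped weights are at least $1$ when $m<0$. For $m\ge0$, we also have $\gamma(m)+\gamma(-m)\ge\frac12-p$. Changing variables on each half-line gives
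$$\begin{aligned}\int|\xi|\gamma(m)\,d\xi&=\int\gamma(m)\big[(m-\beta)_++(m+\beta)_+\big]dm\\&=2I(p)+\int_0^{|\beta|}\big(\gamma(m)+\gamma(-m)\big)(|\beta|-m)\,dm\\&\ge2I(p)+\big(\tfrac12-p\big)\beta^2/2.\end{aligned}$$
Integrating against $\rho(x')$ over $\Phi_{ij}$ gives at least $c(1+\|u_{ij}\|^2)$. Apply Fatou's lemma, sum over the pairs, and use (8).

*Part 2.* We have $w(H-b)\le2H$, so the reverse Fatou lemma applies. By (5), the upper limit of $w(H-b)$ is at most $|m|G_p(|m|)$. Since $|m|=|\xi+\beta|$, the integral of this bound over $\xi$ is $2I(p)$. The claim follows with $\nu=\sum_{i<j}\|v_{ij}^*\|^{-1}\int_{\Phi_{ij}}\rho$. ∎

**Below the threshold.** Apply part 1 of Lemma B.2, and part 2 with lower bound $0$. By compactness, there are $c_1,C_1>0$ with the following property. For every $B_0$ there is an $\alpha_0>0$ such that
$$F\cdot\Theta^*\ge\frac{c_1(1+B^2)}{\alpha^2},\qquad F\cdot\Theta\le\frac{C_1}\alpha\qquad\text{on }\{\alpha\ge\alpha_0,\ B\le B_0\}.$$
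We may assume $B_0^2\ge C_1/c_1$. On this set $\alpha$ increases, and
$$\tfrac12\tfrac d{dt}B^2=F\cdot\Theta-\alpha\,F\cdot\Theta^*<0\qquad\text{when }B=B_0.$$
The set is therefore forward invariant. Within it, $\dot\alpha\ge c_1/\alpha^2$, so $R=O(1/\alpha)=O(t^{-1/3})$.

**Above the threshold.** Suppose that $R(\Theta_t)\to0$. By Lemma B.1, $\delta\to0$. By (8), it follows that $\alpha\to\infty$ and $B=o(\alpha)$. For large $t$ we then have $R\ge c\delta\ge cB/\alpha$. We also have $\|v_{ij}\|\ge c\alpha$ for all pairs, so $\mathbb EH\le C/\alpha$ by (7).

By (6), $F\cdot\Theta<0$ whenever $B$ exceeds a suitable constant $B_0$. When $B\le B_0$ and $\alpha$ is large, the same inequality follows from part 2 of Lemma B.2, compactness and $I(p)<0$. Thus $\|\Theta_t\|$ is eventually decreasing, which contradicts $\alpha\to\infty$. ∎

### B.3 The proof of Theorem 3.5

**Part 1.** Set $\lambda=1/p$, and suppose that $\|\Theta\|\le3\lambda$. The Gibbs variational inequality gives
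$$H-\tfrac\lambda2\bar\Delta\le\ln\sum_je^{-\lambda\Delta_j/2}.$$
The right side is nonnegative and has mean at most $C/\lambda$. By (6), $w\le2$ and $wb\ge a/2$,
$$F\cdot(\lambda\Theta^*-\Theta)\ge\frac R2-Cp+\lambda\Big(\tfrac12\mathbb E[w\bar\Delta]-\mathbb E[p(x)w\Delta_{y'}]\Big).\tag{9}$$

We first bound $\mathbb E[w\bar\Delta]$ from below. On the event $A=\{M\le1,\|x\|\le1\}$, the relations (7) give $a\ge\ell(1)$ and $b\le a+C$. Hence $w\ge c$ and $\bar\Delta\ge(1-\pi_{y^*})\Delta\ge c\Delta$ on $A$. Since $\Pr[\Delta\le u]\le Cu$ for all $u>0$, Lemma B.1 gives
$$\mathbb E[w\bar\Delta]\ge c\,\mathbb E[\Delta\mathbf 1_A]\ge c\Pr[A]^2\ge c_2\delta^2.$$

We next bound $\mathbb E[p(x)w\Delta_{y'}]$ from above. Fix $k\ge1$. The event $M\le k$ contributes at most $Cpk\delta$, by part 3 of Lemma B.1. On the event $M>k$, part 2 of that lemma and (7) give
$$p(x)w\Delta_{y'}\le\frac{a\,\Delta_{y'}}{z_{y^*}-z_{y'}}\le C\delta e^{-M}(1+\|x\|).$$
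Apply part 3 to each range $k+n<M\le k+n+1$ and sum over $n\ge0$. This shows that the event $M>k$ contributes at most $C\delta^2ke^{-k}$.

Choose a constant $k$ for which this is at most $c_2\delta^2/4$. The parenthesis in (9) is then at least $c_2\delta^2/4-Cp\delta\ge-Cp^2$. Consequently,
$$\frac d{dt}\|\Theta-\lambda\Theta^*\|^2\le-R(\Theta)+C_2p.$$
As long as $R\ge2C_2p$, the squared distance decreases at rate at least $C_2p$ from its initial value $\lambda^2$. In particular, $\|\Theta\|\le2\lambda$ throughout this period. The period can last at most $\lambda^2/(C_2p)=O(p^{-3})$.

**Part 2.** Take $d=L$ and $x\sim N(0,I_L)$. Let $\Theta^*$ be a positive multiple of $P=I_L-\mathbf 1\mathbf 1^\top/L$, so that $y^*=\arg\max_ix_i$. Set $y'=\arg\min_ix_i$.

The field $F$ commutes with simultaneous permutations of rows and columns. The only invariant matrices whose rows sum to zero are the multiples of $P$. By uniqueness of trajectories, $\Theta_t=r_tP$ for a scalar $r_t$. By Lemma B.1, $R(rP)\ge c/(1+r_+)$, so it suffices to bound $r_t$ from above.

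Let $r>0$ and $D=\max_ix_i-\min_ix_i$. By (7), $b\ge prD$. Put $\zeta=4\ln L/(pr)$. On the event $D\ge\zeta$, we have $wH\le a\ln L/b\le a/4$.

On the event $D<\zeta$, we use $wH\le4\sum_{i<j}e^{-r|x_i-x_j|/2}$. For each pair $i,j$, choose a third index $l$, which exists because $L\ge3$. The event $D<\zeta$ implies $|x_i+x_j-2x_l|<2\zeta$, and this Gaussian variable is independent of $x_i-x_j$. Hence $\mathbb E[wH\mathbf 1_{D<\zeta}]\le C\zeta/r$. By (6),
$$F\cdot\Theta\le\frac C{pr^2}-\frac R4\le\frac C{pr^2}-\frac c{1+r}.$$
This is negative for $r\ge C/p$. Thus $r_t\le C/p$ and $R(\Theta_t)\ge cp$ for all $t$.

For $w\equiv1$ the same symmetry applies, and
$$F\cdot\Theta=\mathbb E[H-b]\le C/r-cpr.$$
Thus $r_t\le C/\sqrt p$ and $R(\Theta_t)\ge c\sqrt p$ for all $t$. ∎
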